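# Training Linear Predictors in Fourth-Root Parallel Time with Nearly the Work of Serial SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $\ell_2$-regularized linear prediction with bounded features and a convex Lipschitz loss that need not be smooth. Serial stochastic gradient descent (SGD) reaches accuracy $\epsilon$ in about $\kappa=L^2/(\mu\epsilon)$ steps, and its known speedups from consensus and mini-batching depend on the spectral norm $\rho^2$ of the data covariance. We give a randomized algorithm that, for every data distribution and up to logarithmic factors, uses as many samples and arithmetic operations as serial SGD but has parallel depth $\kappa^{1/4}$. The result holds in the work–depth model with exact real arithmetic, counts vectors as dense, and uses fast matrix multiplication. More generally, the depth is controlled by the spectral norm of small fractions of the data. For sub-Gaussian features it falls to $1+(\rho^2\kappa)^{1/4}$, at the price of extra work when $\rho$ is very small.

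## 1 Introduction

A parallel learning method is efficient if it divides the work of the serial method among the machines without adding to it. How many machines can be used in this way, and how does the answer depend on the data? Bijral, Sarwate and Srebro [1] studied these questions for the objective

$$J(\mathbf w)=\mathbb E\big[\ell(\mathbf w^\top\mathbf x;y)\big]+\frac\mu2\|\mathbf w\|^2, \tag{1}$$

where $\mathbf x\in\mathbb R^d$, $\|\mathbf x\|\le1$, and $\ell$ is convex and $L$-Lipschitz. Support vector machines are the main example. Serial SGD solves (1) to accuracy $\epsilon$ with $O(\kappa)$ samples and $O(\kappa d)$ work, where $\kappa=L^2/(\mu\epsilon)$ [2, 3].

The bound in [1] for consensus SGD gives a linear speedup on up to about $\rho^{-2/3}$ machines, where $\rho^2$ is the spectral norm of $\mathbb E[\mathbf x\mathbf x^\top]$. It promises little when $\rho$ is large. We show that a different algorithm can use about $\kappa^{3/4}$ machines efficiently, whatever the spectral norm.

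**Main Results.** We measure work and depth with exact real arithmetic and dense vectors, and we omit logarithmic factors in this section.

Let $\rho^2(p)$ be the largest spectral norm contributed by a fraction $p$ of the data. Theorem 1 solves (1) with $\kappa$ samples in depth

$$T_*=\min\{T\in\mathbb N:\ \kappa\,\rho^2(1/T^2)\le T^2\},$$

given this number as an input. We always have $T_*\le\lceil\min\{\kappa^{1/4},\rho\sqrt\kappa\}\rceil$. Theorem 2 shows that, with fast matrix multiplication, depth $\kappa^{1/4}$ costs only $\kappa d$ work.

| Method | Depth | Work |
|---|---|---|
| Mini-batch SGD [4] | $1+\rho^2\kappa$ | $\kappa d$ |
| Smoothing and acceleration [5, 6, 7] | $1+\rho\sqrt\kappa$ | $\kappa d$ |
| Smoothing and ball acceleration [8] | $\kappa^{1/3}$ | a data pass and a linear solve per iteration |
| This paper, any distribution | $\kappa^{1/4}$ | $\kappa d$ |
| This paper, sub-Gaussian features | $1+(\rho^2\kappa)^{1/4}$ | see (6) |

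The algorithm attaches a dual variable to every point of the population and follows an implicit primal–dual iteration. An energy inequality has three consequences.

- The next iterate is predictable, so a few Newton steps find it.
- The dual variables change slowly, so small fresh batches can track their average effect.
- A fresh point can recover its own dual variable, which depends on the entire history, with polylogarithmically many inner products on average.

**Related Work.** The spectral norm entered the analysis of mini-batching in Takáč et al. [4]. For smooth losses, acceleration allows batches of size $n^{3/4}$ out of $n$ samples [9]. For general Lipschitz losses accessed through gradient and proximal oracles, smoothing and acceleration are optimal [7]. Our algorithm uses the linear structure of (1), so that lower bound does not apply.

The closest depth bound that we know comes from Carmon et al. [8]. Applied to a smoothed loss, their method uses about $\kappa^{1/3}$ linear solves, and they prove that its rate is optimal for ball oracles. Karmarkar, O'Carroll and Sidford [10] improve on the inverse-margin depth of Long and Servedio [11] for hard-margin classification, which is a different objective from (1). Methods for general convex functions [12, 13] and interior point methods [14] have depth bounds that grow polynomially with $d$.

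Several ingredients are borrowed. The outer iteration is a proximal method of multipliers [15] with a logarithmic barrier, as in [16]. Its inexact steps are treated in the spirit of [17]. The Newton analysis is related to [8, 18], and the recursive gradient estimate is that of SARAH [19]. Dyadic update rules and sketches that detect change come from robust interior point methods [20, 21]. Here the sketch runs over time rather than over data points.

**Limitation.** Our model describes shared memory. We do not bound the traffic on a sparse network, so the algorithm does not replace consensus SGD when bandwidth is scarce. With ordinary cubic matrix multiplication, our bound gives work $\kappa d$ in every dimension only at depth $\kappa^{1/3}$. We prove no lower bound on depth.

## 2 Model

Vectors are boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf z\|_{\mathbf H}^2=\mathbf z^\top\mathbf H\mathbf z$. The notation $\tilde O$ hides powers of $\log(2\kappa d/\delta)$, where $\delta$ is the failure probability.

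**Data model.** We can draw independent samples $(\mathbf x,y)$ from a distribution with $\|\mathbf x\|\le1$. It may be a population or the empirical distribution of a finite data set. For $p>0$ define

$$\rho^2(p)=\sup\Big\{\big\|\mathbb E[\pi\,\mathbf x\mathbf x^\top]\big\|:\ 0\le\pi\le1,\ \mathbb E\pi\le p\Big\},$$

where $\pi$ ranges over random weights that may depend on $\mathbf x$. This function is nondecreasing, and

$$\rho^2(1)=\rho^2,\qquad \rho^2(p)\le\min\{p,\rho^2\},\qquad \rho^2(\eta p)\le\eta\,\rho^2(p)\quad(\eta\ge1). \tag{2}$$

For the last inequality, replace $\pi$ by $\pi/\eta$.

**Problem.** Each $\ell(\cdot;y)$ is convex and $L$-Lipschitz, $\mathbb E|\ell(0;y)|<\infty$, and $\kappa\ge1$. We want $\hat{\mathbf w}$ with $J(\hat{\mathbf w})-\min J\le\epsilon$.

**Computation model.** Work is the number of operations, and depth is the length of the longest chain of dependent operations. The following have unit cost: real arithmetic, comparisons, drawing a uniform number, evaluating the loss, and finding a root of a polynomial of bounded degree. A sample costs $O(d)$ work and constant depth.

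Fix $\omega\in[2,3]$ such that $n\times n$ matrices can be multiplied with $O(n^\omega)$ work and $O(\log n)$ depth. Recursive bilinear algorithms have this depth, so $\omega=2.376$ is allowed [22].

**Normalization.** Put $N=\lceil80\kappa\rceil$. Measuring $\mathbf w$ in units of $L/(\mu N)$ and $J$ in units of $L^2/(\mu N)$, we may assume that $L=1$ and $\mu=1/N$. Accuracy $80$ then suffices, and the minimizer has norm at most $N$.

Interpolate $\ell(\cdot;y)$ linearly between the integers of $[-N,N]$, and extend it with slopes $\pm1$. The interpolant is at least $\ell$ everywhere and at most $\ell+\frac12$ on $[-N,N]$. Up to an additive constant it equals $z\mapsto\mathbb E_b|z-b|$, where $b\in\{-N,\dots,N\}$ has distribution

$$\mathbb P(b\le j)=\tfrac12\big(1+\ell(j+1;y)-\ell(j;y)\big),\qquad -N\le j<N.$$

Binary search samples $b$ in $O(\log N)$ operations. We call $(\mathbf x,b)$ a *row*. It now suffices to minimize

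$$F(\mathbf w)=\mathbb E|\mathbf x^\top\mathbf w-b|+\frac{\|\mathbf w\|^2}{2N}$$

to within $79$.

**Algorithm.** Let $T$ be an integer with $T_*\le T\le\lceil\kappa^{1/3}\rceil$, and let $\nu$ be a small absolute constant. Set

$$\tau=\lceil9/\nu\rceil T,\quad \iota=\frac1{64\tau},\quad \theta_t=\frac{N}{(1+\iota)^t},\quad \lambda=\frac\tau N,\quad R_t=\sqrt{\frac{N\theta_t}{\tau^3}},\quad B=\Big\lceil\frac{\Lambda N}{\tau}\Big\rceil.$$

Here $\Lambda$ is a large multiple of $\log^2(Nd/\delta)$, chosen after $\nu$. Let $S=\Theta(\tau\log N)$ be the first index with $\theta_S\le1$, so that $\theta_t>\frac12$ for all $t\le S$. By (2) and the choice of $T$,

$$N\rho^2(\tau^{-2})\le\nu^2\tau^2,\qquad N\rho^2\le\nu^2\tau^4,\qquad \tau^3=O(N). \tag{3}$$

Every row has a state $(\alpha_t,s_t)$, starting at $(0,0)$. Before step $t$ it also has an increasing bijection $\phi_t:(-1,1)\to\mathbb R$ with $\phi_t(\alpha_{t-1})=s_{t-1}$. This curve is close to the derivative of a logarithmic barrier and is specified in Section 7.1. The row's *response* $A_t(z)$ is defined by

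$$\theta_t\big[\tau A_t(z)+\phi_t(\alpha_{t-1}+A_t(z))\big]=z-b. \tag{4}$$

Once $\mathbf w_t$ has been chosen, the state advances by

$$a_t=A_t(\mathbf x^\top\mathbf w_t),\qquad \alpha_t=\alpha_{t-1}+a_t,\qquad s_t=\phi_t(\alpha_t). \tag{5}$$

States are defined for all rows but computed only for sampled rows. Each occurrence of $\hat{\mathbb E}$ below is an average over a fresh batch of $B$ rows.

> **Algorithm 1.** Set $\mathbf w_0=\mathbf g_0=\mathbf 0$, and write $\mathbf p_t=\mathbf w_t/N+\mathbf g_t$. For $t=1,\dots,S$:
>
> 1. Set $\mathbf w=\mathbf w^\circ=\mathbf w_{t-1}-\mathbf p_{t-1}/\lambda$ and $\beta=\max\{\lambda,2/R_t\}$.
> 2. Let $\hat{\mathbf f}=\beta(\mathbf w-\mathbf w^\circ)+\hat{\mathbb E}[A_t(\mathbf x^\top\mathbf w)\mathbf x]$ and $\hat{\mathbf H}=\beta\mathbf I+\hat{\mathbb E}[A_t'(\mathbf x^\top\mathbf w)\mathbf x\mathbf x^\top]$. Add $-\hat{\mathbf H}^{-1}\hat{\mathbf f}$ to $\mathbf w$, computed to relative accuracy $\nu/\tau$ in the $\hat{\mathbf H}$-norm.
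> 3. If $\beta>\lambda$, replace $\beta$ by $\max\big\{\lambda,\ \beta\big/\big(1+\frac{R_t}{2R_t+2\|\mathbf w-\mathbf w^\circ\|}\big)\big\}$ and return to line 2.
> 4. Set $\mathbf w_t=\mathbf w$ and $\mathbf g_t=\mathbf g_{t-1}+\hat{\mathbb E}[a_t\mathbf x]$.
>
> Output $\mathbf w_S$.

A *step* is one value of $t$. A *round* is one execution of line 2 or line 4.

**Expectations and probabilities.** From here on, $\mathbb E$ averages over an independent row with the iterates held fixed. Probabilities refer to the algorithm's random choices.

## 3 Convergence and Implications

**Theorem 1.** *In the model of Section 2, let $\delta\in(0,1)$ and let $T\le\lceil\kappa^{1/3}\rceil$ be a given positive integer satisfying*

$$\kappa\,\rho^2(1/T^2)\le T^2.$$

*Algorithm 1 can be implemented so that, with probability at least $1-\delta$, it returns an $\epsilon$-minimizer of (1) using $\tilde O(\kappa)$ samples, depth $\tilde O(T)$, and work*

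$$\tilde O\left(\kappa d\left(1+\frac{\min\{\kappa/T^2,\ d\}^{\omega-2}}{T}\right)\right). \tag{6}$$

*Remark.* The condition on $T$ has three useful special cases.

**Case (a): arbitrary data.** By (2), $T=\lceil\min\{\kappa^{1/4},\rho\sqrt\kappa\}\rceil$ is allowed. When $\rho^2$ is constant, the depth is the square root of that of accelerated mini-batch SGD.

**Case (b): bounded moments.** Suppose $(\mathbb E|\mathbf v^\top\mathbf x|^q)^{1/q}\le K\rho$ for some $q\ge2$ and all unit $\mathbf v$. Hölder's inequality gives $\rho^2(p)\le K^2\rho^2p^{1-2/q}$, so

$$T_*\le\big\lceil(K^2\rho^2\kappa)^{q/(4q-4)}\big\rceil.$$

The exponent is $1/2$ at $q=2$ and $1/3$ at $q=4$.

**Case (c): sub-Gaussian data.** Suppose case (b) holds for every $q$ with $K=O(\sqrt q)$. Taking $q=2+\log\kappa$ gives $T_*=\tilde O(1+(\rho^2\kappa)^{1/4})$. The gain from a small spectral norm and the gain from the fourth root then combine.

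## 4 Linear Speedup

The second term of (6) is the cost of building preconditioners. It is dominated by the first term at a depth that is admissible for every distribution.

**Theorem 2.** *In the model of Section 2 with $\omega\le5/2$, for every data distribution, an $\epsilon$-minimizer of (1) can be found with probability at least $1-\delta$ using*

$$\tilde O(\kappa)\ \text{samples},\qquad \tilde O(\kappa d)\ \text{work},\qquad \tilde O(\kappa^{1/4})\ \text{depth}.$$

*No knowledge of the distribution is needed. With $\omega=2.376$, the same sample and work bounds hold at depth $\tilde O(\max\{T,\kappa^{0.215}\})$ for any given $T\ge T_*$.*

*Remark.* Count $d$ processors as one machine, so that a machine performs a vector operation in logarithmic time. Then $m$ machines with shared memory need time $\tilde O(\kappa/m+\kappa^{1/4})$. Up to logarithms, the speedup over serial SGD is linear for all $m\le\kappa^{3/4}$.

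## 5 Discussion and Implications

In the work–depth model, neither a large spectral norm nor a nonsmooth loss prevents the efficient use of $\kappa^{3/4}$ machines. The data still matter, through a finer quantity than $\rho^2$. A Newton step handles the points whose curvature is stable. On average only about a fraction $1/T^2$ of the points is unstable in a step, and only the spectral norm of that fraction limits the depth.

It remains open whether Theorem 2 holds without fast matrix multiplication, whether $d$ can be replaced by the sparsity of the features, and how much of the speedup survives on networks with limited bandwidth.

## 6 Appendix

The letters $C$ and $c'$ denote positive absolute constants that do not depend on $\nu$. We use three published inequalities, each with $\zeta\ge1$.

- **Vector Bernstein** [23]. Suppose a martingale in a Hilbert space starts at zero, has increments of norm at most $M$, and has conditional second moments summing to at most $\sigma^2$. With probability at least $1-2e^{-\zeta}$, its norm never exceeds $C(\sigma\sqrt\zeta+M\zeta)$.
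- **Matrix Bernstein** [24]. Take $n\ge M\zeta$ i.i.d. positive semidefinite $d\times d$ matrices of norm at most $M$ and mean at most $\mathbf I$. With probability at least $1-2de^{-\zeta}$, their average is within $C\sqrt{M\zeta/n}$ of the mean.
- **Sign sketches** [25]. A matrix with $m\ge C\zeta$ rows and independent entries $\pm m^{-1/2}$ preserves the squared norm of a fixed vector within a factor of two, with probability at least $1-2e^{-\zeta}$.

We apply them $N^{O(1)}\Lambda$ times, with $\zeta$ a large multiple of $\log(Nd/\delta)$. Each application is conditional on the past, and the process is stopped at the first failure. The total failure probability is then at most $\delta$. Lemmas 5–7 are stated on the event that no failure occurs.

## 7 Proof of Theorem 1

After defining the curves, we proceed in three stages.

- We prove an energy inequality for any step that nearly solves an implicit equation.
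- We show that the Newton rounds solve this equation, and we bound their number by the energy lost.
- We compute the states of fresh rows and solve the linear systems within the stated work and depth.

### 7.1 The curves

Write $u(\alpha)=1-|\alpha|$, and define

$$\psi_c(\alpha)=\frac{1+c}{1-\alpha}-\frac{1-c}{1+\alpha}=\frac{2(\alpha+c)}{1-\alpha^2}.$$

Let $h=\lceil\log_2S\rceil+2$ and $\gamma_n=c_0/\sqrt{nh}$, where $c_0$ is a small absolute constant. A *block* is a set of steps of the form $(j2^i,(j+1)2^i]$. Every interval of steps is a disjoint union of at most $2h$ blocks. Fix a piecewise polynomial $C^2$ function $\Omega$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

Each row divides time into *epochs*, the first starting at time $0$. Suppose its $n$-th epoch starts at time $t_0$, and put $u_0=u(\alpha_{t_0})$. Choose $c$ so that $\psi_c(\alpha_{t_0})=s_{t_0}$. Let $r$ be $\psi_c'(\alpha_{t_0})$ rounded down to an integer power of $1+\gamma_{S+1}$. Throughout the epoch the row uses the curve

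$$\phi(\alpha)=\psi_c(\alpha)+\Omega\Big(\frac{\alpha-\alpha_{t_0}}{\gamma_nu_0}\Big)\big[s_{t_0}+r(\alpha-\alpha_{t_0})-\psi_c(\alpha)\big]. \tag{7}$$

This curve passes through the state at time $t_0$. It is affine on the *window* $|\alpha-\alpha_{t_0}|\le\gamma_nu_0$.

The epoch ends, and the next one starts, at the first time $t$ for which some block $(t',t]$ with $t'\ge t_0$ satisfies

$$|\alpha_t-\alpha_{t'}|>\vartheta,\qquad\text{where }\vartheta=\frac{\gamma_nu_0}{3h}. \tag{8}$$

Before that time $|\alpha_t-\alpha_{t_0}|\le2h\vartheta$, so the row stays in its window.

**Lemma 3.** *Every curve is a bijection onto $\mathbb R$ and satisfies*

$$\tfrac12u^{-2}\le\phi'\le3u^{-2},\qquad|\phi''|\le Cu^{-3},\qquad|\phi(0)|\le1. \tag{9}$$

*Let $X_t=a_t(s_t-s_{t-1})$, and let $\chi$ be either $|a_t|/u(\alpha_{t-1})$ or $|a_t|/u(\alpha_t)$. Then*

$$X_t\ge\tfrac12a_t^2,\qquad X_t\ge\tfrac14\min\{\chi,\chi^2\},\qquad a_ts_t\le12X_t+6\sqrt{X_t},\qquad |s_t|-\alpha_ts_t\le3. \tag{10}$$

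*Proof.* If $|c|\le\frac14$, then $\frac34u^{-2}\le\psi_c'\le2u^{-2}$, $|\psi_c''|\le4u^{-3}$ and $|\psi_c(0)|\le\frac12$.

The bracket in (7) vanishes at $\alpha_{t_0}$, and its derivative there has absolute value at most $2\gamma_nu_0^{-2}$. On the support of the cutoff, $u$ is within a factor of two of $u_0$. Hence, for $j=0,1,2$, the $j$-th derivative of $\phi-\psi_c$ is bounded by $C\gamma_n^{2-j}u^{-1-j}$. This gives (9) for small $c_0$.

The case $j=0$ also shows that $c$ changes by at most $C\gamma_n^2$ when the epoch ends. Since $c$ starts at $0$ and $\sum_{n\le S+1}\gamma_n^2\le c_0^2$, the bound $|c|\le\frac14$ persists. Integrating (9) gives

$$\tfrac12(1/u-1)-1\le|\phi|\le3/u, \tag{11}$$

so $\phi$ is onto.

The first inequality in (10) follows from $\phi'\ge\frac12$. Since $u(\cdot)$ is 1-Lipschitz, its value $u$ at either endpoint satisfies

$$X_t\ge\frac{|a_t|}2\int_0^{|a_t|}\frac{dy}{(u+y)^2}=\frac{\chi^2}{2(1+\chi)}.$$

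This gives the second inequality, and hence $\chi\le4X_t+2\sqrt{X_t}$. The third now follows from (11).

For the fourth, if $\alpha_ts_t\ge0$ then $|s_t|-\alpha_ts_t=|s_t|u(\alpha_t)\le3$. Otherwise monotonicity gives $|s_t|\le|\phi(0)|\le1$. ∎

### 7.2 The energy inequality

At step $t$ define

$$\mathbf G(\mathbf w)=\mathbb E[A_t(\mathbf x^\top\mathbf w)\mathbf x],\qquad \mathbf f_\beta(\mathbf w)=\beta(\mathbf w-\mathbf w^\circ)+\mathbf G(\mathbf w).$$

Since $A_t$ is increasing, $\mathbf f_\beta$ is the gradient of a $\beta$-strongly convex function. Put

$$\mathbf v=\mathbf w_t-\mathbf w_{t-1},\qquad \mathbf G_t=\mathbf G(\mathbf w_t),\qquad \tilde{\mathbf p}_t=\mathbf p_{t-1}+\mathbf v/N+\mathbf G_t.$$

Then $\mathbf p_t=\tilde{\mathbf p}_t+\boldsymbol\xi_t$, where $\boldsymbol\xi_t$ is the sampling error in line 4. Define the *energy* and the *dissipation* by

$$e_t=\frac{N\|\mathbf p_t\|^2}{\theta_t}+\tau^2\,\mathbb Ea_t^2,\qquad \Delta_t=\frac13\Big(\tau\,\mathbb EX_t+\frac{N\|\mathbf G_t\|^2}{\theta_t}\Big).$$

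Let $\tilde e_t$ be $e_t$ with $\tilde{\mathbf p}_t$ in place of $\mathbf p_t$. We set $a_0=-b/(\tau N)$ by convention. Then $e_0\le1$, and for all $t\ge0$,

$$\theta_t(\tau a_t+s_t)=\mathbf x^\top\mathbf w_t-b. \tag{12}$$

**Lemma 4.** *For any choice of $\mathbf w_t$ with $\|\mathbf f_\lambda(\mathbf w_t)\|\le\lambda R_t$,*

$$\tilde e_t+\Delta_t\le\Big(1-\frac1{9\tau}\Big)e_{t-1}+\frac5\tau.$$

*Proof.* Subtract (12) at consecutive times and multiply by $a_t$. Using $\theta_{t-1}=(1+\iota)\theta_t$ and $2a_ta_{t-1}\le a_t^2+a_{t-1}^2$,

$$\begin{aligned}a_t\,\mathbf x^\top\mathbf v&=\tau(\theta_ta_t^2-\theta_{t-1}a_ta_{t-1})+\theta_{t-1}X_t-\iota\theta_ta_ts_t\\&\ge\frac\tau2(\theta_ta_t^2-\theta_{t-1}a_{t-1}^2)+\theta_t\Big(X_t-\iota a_ts_t-\frac{\tau\iota}2a_t^2\Big).\end{aligned}$$

By (10), the last bracket is at least $\frac34X_t-6\iota\sqrt{X_t}\ge\frac12X_t-\tau^{-2}$. Multiply by $2\tau$ and average over rows:

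$$\theta_t\tau^2\mathbb Ea_t^2+\theta_t\tau\,\mathbb EX_t\le\theta_{t-1}\tau^2\mathbb Ea_{t-1}^2+2\tau\,\mathbf v^\top\mathbf G_t+2\theta_t/\tau. \tag{13}$$

Now let $\mathbf f=\mathbf f_\lambda(\mathbf w_t)$ and $\mathbf y=\mathbf p_{t-1}+\mathbf G_t$. Then $\mathbf y=\mathbf f-\lambda\mathbf v$ and $\tilde{\mathbf p}_t=(1-1/\tau)\mathbf y+\mathbf f/\tau$. Convexity gives $(1+1/\tau)\|\tilde{\mathbf p}_t\|^2\le\|\mathbf y\|^2+\|\mathbf f\|^2$. Also,

$$\|\mathbf y\|^2=\|\mathbf p_{t-1}\|^2+2\mathbf y^\top\mathbf G_t-\|\mathbf G_t\|^2\le\|\mathbf p_{t-1}\|^2-2\lambda\mathbf v^\top\mathbf G_t+2\|\mathbf f\|^2-\tfrac12\|\mathbf G_t\|^2.$$

Since $N\|\mathbf f\|^2\le\theta_t/\tau$, we obtain

$$\Big(1+\frac1\tau\Big)N\|\tilde{\mathbf p}_t\|^2+\frac N2\|\mathbf G_t\|^2\le N\|\mathbf p_{t-1}\|^2-2\tau\,\mathbf v^\top\mathbf G_t+3\theta_t/\tau. \tag{14}$$

The cross terms cancel when we add (13) and (14). Divide by $\theta_t$ and apply $X_t\ge a_t^2/2$ to half of the $X_t$ term:

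$$\Big(1+\frac1{4\tau}\Big)\tilde e_t+\frac32\Delta_t\le(1+\iota)e_{t-1}+\frac5\tau.$$

Dividing by $1+\frac1{4\tau}\le\frac98$ proves the lemma. ∎

### 7.3 The Newton rounds

**Lemma 5.** *If $e_{t-1}\le57$, then step $t$ ends with $\|\mathbf f_\lambda(\mathbf w_t)\|\le\lambda R_t$ after $O\big((1+\sqrt{\tau\Delta_t})\log N\big)$ rounds.*

*Proof.* We drop the index $t$ from $\theta$, $R$ and $A$. We show that every execution of line 2 starts with

$$\|\mathbf f_\beta(\mathbf w)\|\le\beta R \tag{15}$$

and ends with $\|\mathbf f_\beta(\mathbf w)\|\le\beta R/4$.

Initially (15) holds because $\|\mathbf G\|\le2$. If line 3 changes $\beta$ to $\beta'$, then $\beta\le\frac32\beta'$ and $(\beta-\beta')\|\mathbf w-\mathbf w^\circ\|\le\beta'R/2$, so (15) is restored. It remains to analyze one round. Put $\eta=\beta/\lambda\ge1$, so that

$$\beta R=\eta\sqrt{\theta/(N\tau)},\qquad \beta R^2/\theta=\eta/\tau^2.$$

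*Location of the iterate.* Let $\bar{\mathbf w}$ be the zero of $\mathbf f_\lambda$, and let $D=\|\bar{\mathbf w}-\mathbf w^\circ\|=\|\mathbf G(\bar{\mathbf w})\|/\lambda$. Lemma 4 applied to $\bar{\mathbf w}$ gives

$$\mathbb EA(\mathbf x^\top\bar{\mathbf w})^2\le60/\tau^2,\qquad D^2\le180\,\tau R^2.$$

Let $D'$ be the distance from $\mathbf w^\circ$ to the zero of $\mathbf f_\beta$. Monotonicity of $\mathbf G$ and Cauchy–Schwarz give $(D'-D)(\lambda D-\beta D')\ge0$, so $D'\le D$. Thus (15) implies $\|\mathbf w-\mathbf w^\circ\|\le D+R$ and $\|\mathbf G(\mathbf w)\|\le\beta(D+2R)$.

*Gradient error.* By (4), $0<A'\le1/(\theta\tau)$. Therefore

$$\theta\tau\,\mathbb E\big(A(\mathbf x^\top\mathbf w)-A(\mathbf x^\top\bar{\mathbf w})\big)^2\le(\mathbf G(\mathbf w)-\mathbf G(\bar{\mathbf w}))^\top(\mathbf w-\bar{\mathbf w})\le C\beta\tau R^2.$$

It follows that $\mathbb EA(\mathbf x^\top\mathbf w)^2\le C\eta/\tau^2$. Since $|A|\le2$ and $\tau^3=O(N)$, vector Bernstein gives

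$$\|\hat{\mathbf f}-\mathbf f_\beta(\mathbf w)\|\le C\Big(\sqrt{\frac{\eta\zeta}{\tau^2B}}+\frac\zeta B\Big)\le\nu\beta R. \tag{16}$$

*Hessian error.* Let $\mathbf H=\beta\mathbf I+\mathbb E[A'(\mathbf x^\top\mathbf w)\mathbf x\mathbf x^\top]$ and $M=2N/\tau^2$. Then $A'/\beta\le M$, and (3) gives $\|\mathbf H\|\le\beta(1+M\rho^2)\le2\beta\tau^2$. Matrix Bernstein gives

$$\|\mathbf H^{-1/2}(\hat{\mathbf H}-\mathbf H)\mathbf H^{-1/2}\|\le\nu/\sqrt\tau. \tag{17}$$

Let $\mathbf z^*=-\mathbf H^{-1}\hat{\mathbf f}$ and $\hat{\mathbf z}=-\hat{\mathbf H}^{-1}\hat{\mathbf f}$, and let $\mathbf z$ be the computed step. By (15)–(17), all three have $\mathbf H$-norm at most $C\sqrt\beta R$, and hence Euclidean norm at most $CR$. Write

$$\mathbf H(\mathbf z-\mathbf z^*)=(\mathbf H-\hat{\mathbf H})\mathbf z^*+(\mathbf H-\hat{\mathbf H})(\hat{\mathbf z}-\mathbf z^*)+\mathbf H(\mathbf z-\hat{\mathbf z}).$$

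We bound the three terms in turn.

1. The vector $\mathbf z^*$ is independent of the Hessian batch. The vectors $A'\cdot(\mathbf x^\top\mathbf z^*)\mathbf x$ have norm at most $CM\beta R$ and second moment at most $CM\beta^2R^2$. By vector Bernstein, the first term has norm at most $\nu\beta R$.
2. By (17), $\|\hat{\mathbf z}-\mathbf z^*\|_{\mathbf H}\le C\nu\sqrt{\beta/\tau}\,R$. Using (17) again, the second term has norm at most $\|\mathbf H\|^{1/2}\,C\nu^2\sqrt\beta R/\tau\le C\nu^2\beta R$.
3. The third term has norm at most $\|\mathbf H\|^{1/2}\,C\nu\sqrt\beta R/\tau\le C\nu\beta R$.

Hence

$$\|\mathbf H(\mathbf z-\mathbf z^*)\|\le C\nu\beta R. \tag{18}$$

*Linearization error.* Differentiating (4) gives $A'=1/(\theta(\tau+\phi'))$ and $A''=-\theta\phi''(A')^3$. By (9),

$$|A''|\le C\theta^{-1/2}(A')^{3/2}.$$

In particular, $(A')^{-1/2}$ is $C\theta^{-1/2}$-Lipschitz. For a given row put $z_0=\mathbf x^\top\mathbf w$ and $y=\mathbf x^\top\mathbf z$, and define

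$$o=A(z_0+y)-A(z_0)-A'(z_0)y,\qquad\pi=\min\{1,\ A'(z_0)y^2/\theta\}.$$

If $\pi$ is below a small absolute constant, then $A'\le4A'(z_0)$ between $z_0$ and $z_0+y$. In that case $|o|\le C\sqrt{\theta A'(z_0)}\,\pi\le C\pi/\sqrt\tau$. Otherwise we use $|o|\le|y|/(\theta\tau)$. In both cases

$$|o|\le C\pi\Big(\frac1{\sqrt\tau}+\frac{|y|}{\theta\tau}\Big).$$

Moreover $\mathbb E\pi\le\|\mathbf z\|_{\mathbf H}^2/\theta\le p$, where $p=C\eta/\tau^2$. By (2) and (3), $\rho^2(p)\le C\eta\nu^2\tau^2/N$. Testing against a unit vector and applying Cauchy–Schwarz with weight $\pi$ gives

$$\|\mathbb E[o\,\mathbf x]\|\le C\sqrt{\frac{p\,\rho^2(p)}{\tau}}+\frac{C\rho^2(p)\|\mathbf z\|}{\theta\tau}\le C\nu\beta R. \tag{19}$$

*Conclusion.* We have

$$\mathbf f_\beta(\mathbf w+\mathbf z)=\big(\mathbf f_\beta(\mathbf w)-\hat{\mathbf f}\big)+\mathbf H(\mathbf z-\mathbf z^*)+\mathbb E[o\,\mathbf x].$$

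By (16), (18) and (19), its norm is at most $C\nu\beta R\le\beta R/4$ for small $\nu$.

Initially $\beta/\lambda=N^{O(1)}$. Every decrease of $\beta$ except the last divides it by at least $1+R/(4R+2D)$. So there are $O((1+D/R)\log N)$ rounds. At termination,

$$D\le\|\mathbf w_t-\mathbf w^\circ\|+R\le\|\mathbf G_t\|/\lambda+2R\le\big(\sqrt{3\tau\Delta_t}+2\big)R. \qquad ∎$$

### 7.4 Accuracy and number of rounds

**Lemma 6.** *Algorithm 1 uses $O(S\log N)$ rounds, and*

$$F(\mathbf w_S)-\min F\le77,\qquad \sum_{t\le S}\mathbb EX_t=O(S/\tau^2),\qquad \max_t\|\mathbf w_t\|=N^{O(1)}.$$

*Proof.* We prove $e_t\le57$ by induction. While $e_{t-1}\le57$, Lemmas 4 and 5 give $\tilde e_t\le60$.

Conditionally on the past, $\boldsymbol\xi_t$ is then an average of $B$ independent centered vectors with norm at most $4$ and second moment at most $60/\tau^2$. Put $m_t=2N\tilde{\mathbf p}_t^\top\boldsymbol\xi_t/\theta_t$. The coefficient of $\boldsymbol\xi_t$ is fixed before the batch is used, and its norm is at most $22\sqrt N$. Apply vector Bernstein with one increment per sampled row. By the choice of $B$, at all times

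$$N\|\boldsymbol\xi_t\|^2\le\frac1{2\tau},\qquad N\Big\|\sum_{j\le t}\boldsymbol\xi_j\Big\|^2\le1,\qquad\Big|\sum_{j\le t}m_j\Big|\le1. \tag{20}$$

Since $e_t=\tilde e_t+m_t+N\|\boldsymbol\xi_t\|^2/\theta_t$, Lemma 4 gives

$$e_t+\Delta_t\le\Big(1-\frac1{9\tau}\Big)e_{t-1}+\frac6\tau+m_t.$$

Unroll this recursion. By summation by parts and (20), the weighted sum of the $m_j$ is at most $2$. Hence $e_t\le1+54+2=57$, which closes the induction.

Summing the recursion instead gives $\sum_t\Delta_t\le2+6S/\tau$. This bounds $\sum_t\mathbb EX_t$. By Cauchy–Schwarz it also gives $\sum_t\sqrt{\tau\Delta_t}=O(S)$, so Lemma 5 bounds the number of rounds. The bound on the iterates holds because $\lambda\mathbf v=\mathbf f_\lambda(\mathbf w_t)-\mathbf p_{t-1}-\mathbf G_t$ has norm at most $11$.

For the accuracy, write $z=\mathbf x^\top\mathbf w_S-b$. By (12), (10) and $\theta_S\le1$,

$$\mathbb E\big[|z|-\alpha_Sz\big]\le3+2\tau\,\mathbb E|a_S|\le3+2\sqrt{57}\le19.$$

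So the quadratic $\mathbf w\mapsto\mathbb E[\alpha_S(\mathbf x^\top\mathbf w-b)]+\|\mathbf w\|^2/(2N)$, which lies below $F$, is within $19$ of $F$ at $\mathbf w_S$. Its gradient there is $\mathbf p_S-\sum_t\boldsymbol\xi_t$. Therefore

$$F(\mathbf w_S)-\min F\le19+\frac N2\Big\|\mathbf p_S-\sum_t\boldsymbol\xi_t\Big\|^2\le19+57+1. \qquad ∎$$

### 7.5 Recovering the state of a fresh row

Running (5) step by step for every sampled row would multiply the work by $S$. The affine windows let us skip most steps.

**Lemma 7.** *The exact states and curves of all sampled rows can be supplied when needed, with $\tilde O(Nd)$ total work and $\tilde O(1)$ additional depth per round.*

*Proof.* *A closed form.* By (11), (12) and Lemma 6, every row has $1/u(\alpha_t)=N^{O(1)}$. So only $\tilde O(\sqrt S)$ slopes $r$ can occur. For each of them maintain

$$\mathbf y_t^r=\frac{\tau\mathbf y_{t-1}^r+(\mathbf w_t,-1)/\theta_t}{\tau+r},\qquad \mathbf y_0^r=\mathbf 0,\qquad \mathbf Y_t^r=\Big(\mathbf y_t^r,\ \big(\tfrac{\tau}{\tau+r}\big)^t\Big)\in\mathbb R^{d+2}.$$

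Consider an epoch with slope $r$. Let $\hat\alpha_t$ be the sequence obtained from (4) and (5) if the affine piece of the curve is extended to the whole line. Solving the linear recursion gives

$$\hat\alpha_t=c_1+(\mathbf x,b,c_2)^\top\mathbf Y_t^r,$$

where $c_1=\alpha_{t_0}-s_{t_0}/r$ and $c_2$ is fixed by $\hat\alpha_{t_0}=\alpha_{t_0}$. As long as $\hat\alpha_t$ stays in the window and the epoch has not ended earlier, $\hat\alpha_t=\alpha_t$.

For a block $I$ put $V_I=|I|\sum_{t\in I}(\hat\alpha_t-\hat\alpha_{t-1})^2$. Draw one sign sketch, with columns $\boldsymbol\sigma_t$ indexed by time. Store the prefix sums of $\boldsymbol\sigma_t(\mathbf Y_t^r-\mathbf Y_{t-1}^r)^\top$. A difference of two prefix sums then gives an estimate $\hat V_I\in[V_I/2,2V_I]$ with $\tilde O(d)$ work. Maintaining all these arrays costs $\tilde O(S^{3/2}d)=\tilde O(Nd)$.

The sketch is applied only to sequences determined by the step-by-step execution, one for each sampled row and block. That execution does not depend on the signs, so the union bound is valid.

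*Skipping blocks.* To advance a row across a block $I$:

- If $|I|=1$, solve (4).
- Otherwise, if $\hat V_I\le\vartheta^2/2$, jump to the end of $I$ using the closed form.
- Otherwise, split $I$ and process its halves in order.

After each single step or jump, check (8) at the new time. This involves at most $h$ earlier values, all available from the closed form. A visit to a block thus costs $\tilde O(d)$ work and $\tilde O(1)$ depth.

A jump is exact. Indeed $V_I\le\vartheta^2$, so $\hat\alpha$ has total variation at most $\vartheta$ on $I$. It stays within $(2h+1)\vartheta$ of $\alpha_{t_0}$, and hence in the window. Every block that ends strictly inside $I$ is contained in $I$, so the epoch cannot end there.

*Counting visits.* Fix a row. Let $n$ be its number of completed epochs, and let $\Xi=\sum_tX_t$. Call a block *heavy* if

$$|I|\sum_{t\in I}X_t\ge\frac{c'}{(n+1)h^3}.$$

Within an epoch $u(\alpha_{t-1})\le2u_0$, so (10) gives $X_t\ge\frac14\min\{1,|a_t|/(2u_0)\}^2$. For small $c'$, two kinds of blocks are therefore heavy.

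- A block that triggers (8) has $\sum_I|a_t|>\vartheta$, and is heavy by Cauchy–Schwarz.
- A split block containing no epoch end has $|I|\sum_Ia_t^2\ge\vartheta^2/4$ and $|a_t|\le\vartheta$.

By Cauchy–Schwarz, any $k$ disjoint heavy blocks satisfy

$$k^2\le C(n+1)h^3S\,\Xi.$$

Taking one triggering block from each completed epoch gives $n\le C(1+h^3S\Xi)$. The same bound then holds for the number of heavy blocks of any fixed length. At most $n$ blocks of a fixed length contain an epoch end. In total, at most $Ch(1+h^3S\Xi)$ blocks are split.

By Lemma 6, $S\,\mathbb E\Xi=O(\log^2N)$. A batch is independent of the history that it replays, and a row never needs more than $2S$ visits. Bernstein's inequality therefore bounds the number of splits in a batch by $\tilde O(B+S)=\tilde O(B)$.

*Scheduling.* A single row may need many visits, so we process rows ahead of their use. Draw at the outset two batches for each of the $O(S\log N)$ possible rounds.

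Consider the batches for round $k$. At the start of each round $k-2^j\ge1$, and of round $k$ itself, assign to them all completed steps that they have not yet received. The assignment at round $k-2^j$ contains at most $2^j$ steps, so it needs at most $2^{j+1}$ visits per row. At least $2^{j-1}$ rounds pass before the next assignment. The last assignment contains at most one step. Hence $O(1)$ visits per row per round meet every deadline.

The assignments cut a row's history into $\tilde O(1)$ initial blocks. Each batch thus needs $\tilde O(B)$ visits, and the total work is $\tilde O(SBd)=\tilde O(Nd)$. This processing has no effect on the iterates before round $k$, so the batches are still fresh when used. ∎

### 7.6 Combining the bounds

It remains to solve the system in line 2 without forming $\hat{\mathbf H}$. Let $\tilde{\mathbf H}=\beta\mathbf I+\mathbf U^\top\mathbf U$ be the same estimate built from only the first $k=\lceil\Lambda N/\tau^2\rceil$ rows of the batch, so that $\mathbf U$ is $k\times d$. By matrix Bernstein, both $\tilde{\mathbf H}$ and $\hat{\mathbf H}$ lie between $0.9\mathbf H$ and $1.1\mathbf H$.

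Consequently, $O(\log N)$ iterations of

$$\mathbf z\leftarrow\mathbf z-\tilde{\mathbf H}^{-1}(\hat{\mathbf H}\mathbf z+\hat{\mathbf f}),$$

started at $\mathbf 0$, reach the required accuracy. This remains true if $\tilde{\mathbf H}^{-1}$ is replaced by a spectral approximation within one percent. Each product with $\hat{\mathbf H}$ costs $O(Bd)$.

If $d\le k$, we form and invert $\tilde{\mathbf H}$. Otherwise we form and invert $\beta\mathbf I+\mathbf U\mathbf U^\top$ and use the Woodbury identity. Cutting $\mathbf U$ into square blocks, either matrix can be formed with $O(kd\min\{k,d\}^{\omega-2})$ work.

Its eigenvalues lie in $[\beta,\beta(1+2N/\tau^2)]$. After scaling it to the form $\mathbf I-\mathbf E$ with $0\preceq\mathbf E\prec\mathbf I$, the first $O(\log N)$ factors of

$$(\mathbf I-\mathbf E)^{-1}=\prod_{j\ge0}\big(\mathbf I+\mathbf E^{2^j}\big)$$

give its inverse to any inverse polynomial accuracy.

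Each round therefore has depth $\tilde O(1)$ and, apart from the work counted in Lemma 7, costs $\tilde O(Bd+kd\min\{k,d\}^{\omega-2})$. By Lemma 6 there are $\tilde O(\tau)$ rounds, each using $O(B)$ samples, and the output is accurate enough. Since $N=\Theta(\kappa)$ and $\tau=\Theta(T)$, Theorem 1 follows. ∎

## 8 Proof of Theorem 2

The bound (6) is $\tilde O(\kappa d)$ whenever $(\kappa/T^2)^{\omega-2}\le T$, that is, whenever

$$T\ge\kappa^{(\omega-2)/(2\omega-3)}.$$

This exponent is at most $1/4$ for $\omega\le5/2$. By (2), $T=\lceil\kappa^{1/4}\rceil$ satisfies the condition of Theorem 1 for every distribution, which proves the first claim.

For $\omega=2.376$ the exponent is below $0.215$. Applying Theorem 1 with the smaller of $\lceil\kappa^{1/4}\rceil$ and $\lceil\max\{T,\kappa^{0.215}\}\rceil$ proves the second claim. ∎
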